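# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE FOR AN AUGMENTED LAGRANGIAN SQP METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arada, Raymond and Tröltzsch proved local quadratic convergence of an augmented Lagrangian SQP method for optimal control problems in Banach spaces with a bounded, closed and convex control set. Their theorem assumes two-norm smoothness and regularity conditions, coercivity of the second derivative of the Lagrange function on the solutions of the linearized state equation, and strong regularity of the non-augmented optimality system. We give a short, self-contained proof of the whole theorem. The boundedness of the control set turns strong regularity into a global error bound, and the convergence rate then follows from one Taylor estimate. The proof needs no implicit function theorem, no contraction argument, and no stability analysis of the augmented system.

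**Key words.** Augmented Lagrangian SQP method, optimal control, control constraints, two-norm discrepancy, strong regularity, error bound.

**AMS subject classifications.** 49M15, 49K40, 90C55

## 1. Introduction

This note concerns the augmented Lagrangian SQP method (ALSQP method) of Arada, Raymond and Tröltzsch [2] for the problem

$$\text{(P)}\qquad \text{Minimize } f(y,u)\quad\text{subject to}\quad \Lambda y+\phi(y)-u=0,\quad y\in Y,\quad u\in U_{ad}\subset U.$$

The state $y$ and the control $u$ range over real Banach spaces, $\Lambda$ is linear, $f$ and $\phi$ are smooth, and $U_{ad}$ is bounded, closed and convex. The method introduces the variable $z=\phi(y)$ and penalizes the violation of this equation.

The main result of [2] is its Theorem 5.12. Under the smoothness and regularity assumptions of that paper, it considers a local solution at which a second order sufficient condition holds and the optimality system of (P) is strongly regular in the sense of Robinson [10]. It asserts that, near this solution, the ALSQP method is well defined, coincides with a generalized Newton method, and converges quadratically.

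ALSQP methods in Hilbert spaces were analyzed by Ito and Kunisch [8], [9]. With control constraints, the usual tool is Newton's method for generalized equations; see Alt [1], Dontchev and Rockafellar [6], and Tröltzsch [11]. Feng and Zhang [7] review the literature involving two norms. The proof in [2] follows this route. It shows that the subproblems are solvable and transfers strong regularity to the augmented system in five unknowns. It then invokes a variant of Robinson's implicit function theorem and the resulting convergence theorem from [1].

Our aim is to remove both the transfer and the two cited theorems. The proof has three steps.

1. Near the solution, the linearized optimality system of (P) describes a strongly convex problem for the control. It is therefore uniquely solvable for every right-hand side (Lemma 3.1).
2. An ALSQP step is an ordinary SQP step with a shifted multiplier, followed by a fixed linear map (Lemma 4.1).
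3. For the system linearized at the solution, the error is at most a constant times the right-hand side, *whatever its size* (Lemma 4.3). Strong regularity covers small right-hand sides, and the boundedness of $U_{ad}$ covers all others.

By the third step, we can estimate the new iterate without first proving that it lies near the solution.

Several of these ideas are known. The elimination of $z$ and the shifted multiplier appear in [2, Theorems 5.1 and 5.3], where they serve to construct the iterates. The shift is the classical Hestenes–Powell multiplier update, which is also used in [8], [9]. Deriving a convergence rate from a local error bound is the approach of Bonnans [3] and of Cibulka, Dontchev and Kruger [5]; it applies to iterates already known to exist and to stay near the solution.

The closest argument we know is that of Casas and Mateos [4, Section 3.1] for a non-augmented method. They solve the subproblems by convexity and then absorb an error term, and our final estimate follows the pattern of their Lemma 3.5. Their global stability estimate comes from a pointwise projection formula for box constraints and a bootstrap in Lebesgue spaces, neither of which is available for (P). Step 3 replaces these tools. Extending a local error bound by boundedness is itself a familiar device. Our contribution is to observe that, combined with steps 1 and 2, it proves the full theorem of [2].

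Section 2 lists the assumptions. Section 3 treats the optimality system and its linearizations. Section 4 describes the two methods and ends with the convergence theorem.

## 2. General assumptions

The real Banach spaces $Y$ and $U$ are continuously and densely embedded in real Hilbert spaces $Y_2$ and $U_2$. The scalar product $\langle\cdot,\cdot\rangle$ of $U_2$ gives the embeddings $U\subset U_2\subset U^*$. A further Banach space $\widehat Y$ is continuously embedded in $Y^*$. We put $V=Y\times U$ and $V_2=Y_2\times U_2$, and write $v=(y,u)$. The maps $f:V\to\mathbb R$ and $\phi:Y\to U$ are of class $C^2$.

*Notation.* Products carry the sum of the norms, $\mathcal B(\cdot,\cdot)$ is the space of bounded linear operators, and $B_X(x,r)$ is an open ball in $X$. Subscripts $y,u,z$ on functionals denote partial derivatives. For a bilinear map $Q$ we write $Qv^2=Q[v,v]$.

The following assumptions hold throughout.

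**(H1)** $\Lambda\in\mathcal B(Y,U)$, and $\Lambda$ extends to an element of $\mathcal B(Y_2,U_2)$. The set $U_{ad}\subset U$ is nonempty, convex, bounded in $U$, and closed in $U_2$.

**(H2)** (*Extensions*) The derivative $\phi'(y)$ extends to an element of $\mathcal B(Y_2,U_2)$. The derivatives $f''(v)$ and $\phi''(y)$ extend to bounded bilinear maps $V_2\times V_2\to\mathbb R$ and $Y_2\times Y_2\to U^*$. In the corresponding operator norms, these extensions depend continuously on $v\in V$.

**(H3)** (*Regularity*) For each $y\in Y$, the operator $A(y)=\Lambda+\phi'(y)$ is bijective from $Y$ to $U$ and from $Y_2$ to $U_2$. The inverse adjoint $A(y)^{-*}:Y^*\to U^*$ restricts to an element of $\mathcal B(\widehat Y,U)$.

**(H4)** (*Smoothness*) The maps $V\ni v\mapsto f'(v)\in\widehat Y\times U$ and $Y\ni y\mapsto\phi'(y)^*\in\mathcal B(U,\widehat Y)$ are locally of class $C^{1,1}$.

All of this is assumed in [2]. Indeed, (H1) follows from the standing assumptions and (A1) there, (H2) from (A2)–(A3), (H3) from (A5), and (H4) from (A6)–(A7), in which $\widehat V$ stands for $\widehat Y\times U$. We do not use the remainder condition (A4).

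## 3. Optimality conditions

Let $X=Y\times U\times U$, with elements $x=(v,p)=(y,u,p)$, and let $E=\widehat Y\times U\times U$. The Lagrange function of (P) is

$$L(x)=f(v)+\langle p,\Lambda y+\phi(y)-u\rangle .$$

Primes on Lagrange functions never involve the multipliers. For $u\in U_{ad}$ set

$$N(u)=\{q\in U:\ \langle q,\tilde u-u\rangle\le0\ \text{ for all }\tilde u\in U_{ad}\},$$

and set $N(u)=\emptyset$ otherwise. The first order optimality system of (P) is

$$f_y(v)+A(y)^*p=0,\qquad 0\in f_u(v)-p+N(u),\qquad \Lambda y+\phi(y)-u=0. \tag{3.1}$$

This is (5.21) of [2], with the term $-p$ restored as in (4.3) and (5.26) there. We write it as $0\in G(x)+T(x)$ in $Y^*\times U\times U$, where

$$G(x)=\big(f_y(v)+\phi'(y)^*p,\ f_u(v),\ \phi(y)\big),\qquad T(x)=\{\Lambda^*p\}\times\big(N(u)-p\big)\times\{\Lambda y-u\}.$$

Fix a solution $\bar x=(\bar y,\bar u,\bar p)\in X$ of (3.1), for instance a local solution of (P) together with its Lagrange multiplier. By (H4) and $\phi\in C^2$, the map $G:X\to E$ is continuously differentiable, and $G'$ has a Lipschitz constant $K>0$ on some ball $B_X(\bar x,\rho_0)$.

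We use the second order condition of [2].

**(SSC)** There is $\delta>0$ such that $L''(\bar x)v^2\ge\delta\|v\|_{V_2}^2$ for all $v=(y,u)\in V$ with $A(\bar y)y=u$.

Given $a=(\hat v,\hat p)=(\hat y,\hat u,\hat p)\in X$, the ordinary SQP subproblem is

$$(\mathrm Q_a)\qquad\begin{aligned}&\text{Minimize } J^a(v)=f'(\hat v)(v-\hat v)+\tfrac12L''(a)(v-\hat v)^2\\ &\text{subject to } \Lambda y+\phi(\hat y)+\phi'(\hat y)(y-\hat y)-u=0,\quad u\in U_{ad}.\end{aligned}$$

Put $G^a(x)=G(a)+G'(a)(x-a)$. Differentiating $G$ gives

$$G^a(x)=\big(J^a_y(v)+\phi'(\hat y)^*p,\ \ J^a_u(v),\ \ \phi(\hat y)+\phi'(\hat y)(y-\hat y)\big). \tag{3.2}$$

Taking $p=0$, we see that $v\mapsto(J^a_y(v),J^a_u(v))$ is a continuous affine map from $V$ to $\widehat Y\times U$.

For $e=(e_1,e_2,e_3)\in E$, consider the linearized system

$$e\in G^a(x)+T(x). \tag{3.3}$$

By (3.2), it is equivalent to

$$y=A(\hat y)^{-1}\big(u+e_3+\phi'(\hat y)\hat y-\phi(\hat y)\big),\qquad p=A(\hat y)^{-*}\big(e_1-J^a_y(v)\big), \tag{3.4}$$

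$$0\in J^a_u(v)-e_2-p+N(u). \tag{3.5}$$

By (H3) and the bounded inverse theorem, for fixed $a$ the formulas (3.4) define $(y,p)\in Y\times U$ as a continuous affine function of $(u,e)\in U\times E$.

**LEMMA 3.1.** *Assume (SSC). There is $\rho\in(0,\rho_0]$ such that, for all $a\in B_X(\bar x,\rho)$ and all $e\in E$, the system (3.3) has exactly one solution $x=(v,p)$ in $X$. If $e=0$, then $v$ is the unique solution of $(\mathrm Q_a)$.*

*Proof.* Consider the quadratic form

$$H_a(h)=L''(a)\big(A(\hat y)^{-1}h,\,h\big)^2,\qquad h\in U_2 .$$

By (H1)–(H3) and the continuity of operator inversion, $H_a$ is bounded on $U_2$ and depends continuously on $a\in X$ in norm. Condition (SSC) gives $H_{\bar x}(h)\ge\delta\|h\|^2_{U_2}$ on $U$, and hence on $U_2$ by density. Choose $\rho\le\rho_0$ so that $H_a(h)\ge\frac\delta2\|h\|^2_{U_2}$ whenever $a\in B_X(\bar x,\rho)$.

Fix such an $a$ and any $e\in E$. For $u\in U$, define $(y,p)$ by (3.4) and put

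$$j(u)=J^a(y,u)-e_1(y)-\langle e_2,u\rangle .$$

For $h\in U$, the chain rule and (3.4) give

$$j'(u)h=\big(J^a_y(v)-e_1\big)A(\hat y)^{-1}h+\langle J^a_u(v)-e_2,h\rangle=\langle J^a_u(v)-e_2-p,\,h\rangle .$$

In particular, $j'(0)$ is represented by an element of $U\subset U_2$. Thus $j(u)=j(0)+j'(0)u+\frac12H_a(u)$ extends to a continuous, strongly convex quadratic functional on the Hilbert space $U_2$.

Such a functional has exactly one minimizer $u$ on the nonempty closed convex set $U_{ad}$, characterized by $j'(u)(\tilde u-u)\ge0$ for all $\tilde u\in U_{ad}$. Since $U_{ad}\subset U$, this condition is (3.5), and the first assertion follows. For $e=0$, minimizing $j$ over $U_{ad}$ is the problem $(\mathrm Q_a)$ with the state eliminated. □

## 4. Augmented Lagrangian method

### 4.1. Augmented Lagrangian SQP method

Fix $\alpha\ge0$. Write $\xi=(y,u,z)$ and $w=(\xi,p,\lambda)\in W=Y\times U^4$, and put $g(\xi)=z-\phi(y)$. The augmented problem is

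$$(\mathrm P_\alpha)\qquad\begin{aligned}&\text{Minimize } f_\alpha(\xi)=f(v)+\tfrac\alpha2\|g(\xi)\|_{U_2}^2\\ &\text{subject to } \Lambda y+z-u=0,\quad g(\xi)=0,\quad u\in U_{ad},\end{aligned}$$

and its Lagrange function is

$$\mathcal L_\alpha(w)=f_\alpha(\xi)+\langle p,\Lambda y+z-u\rangle+\langle\lambda,g(\xi)\rangle .$$

Let $w_n=(\xi_n,p_n,\lambda_n)\in W$ be given, and let $\ell(\xi)=z-\phi(y_n)-\phi'(y_n)(y-y_n)$ be the linearization of $g$ at $\xi_n$. The ALSQP iterate $w_{n+1}$ consists of the solution and the multipliers of

$$(\mathrm{QP})\qquad\begin{aligned}&\text{Minimize } \Phi(\xi)=f_\alpha'(\xi_n)(\xi-\xi_n)+\tfrac12\mathcal L_\alpha''(w_n)(\xi-\xi_n)^2\\ &\text{subject to } \Lambda y+z-u=0,\quad \ell(\xi)=0,\quad u\in U_{ad}.\end{aligned}$$

With $M(w)=\Phi(\xi)+\langle p,\Lambda y+z-u\rangle+\langle\lambda,\ell(\xi)\rangle$, the optimality system of (QP) reads

$$M_y(w)=0,\quad 0\in M_u(w)+N(u),\quad M_z(w)=0,\quad \Lambda y+z-u=0,\quad \ell(\xi)=0. \tag{4.1}$$

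We pass between $W$ and $X$ by the maps

$$R(w)=\big(y,\,u,\,-\lambda-\alpha g(\xi)\big),\qquad Ix=(y,\,u,\,u-\Lambda y,\,p,\,-p).$$

The map $R:W\to X$ is of class $C^1$, and $I:X\to W$ is linear and bounded.

**LEMMA 4.1.** *Let $w_n\in W$ and $a=R(w_n)$.*

(i) *A point $\xi=(v,z)$ solves (QP) if and only if $v$ solves $(\mathrm Q_a)$ and $z=u-\Lambda y$.*

(ii) *A point $w\in W$ solves (4.1) if and only if $w=Ix$ for some $x\in X$ with $0\in G^a(x)+T(x)$.*

*Proof.* Put $g_n=g(\xi_n)$. Since $g'(\xi_n)(\xi-\xi_n)=\ell(\xi)-g_n$, we have

$$\begin{aligned}\Phi(\xi)&=f'(v_n)(v-v_n)+\tfrac12f''(v_n)(v-v_n)^2-\tfrac12\big\langle\lambda_n+\alpha g_n,\ \phi''(y_n)(y-y_n)^2\big\rangle\\ &\qquad+\alpha\langle g_n,\ell(\xi)-g_n\rangle+\tfrac\alpha2\|\ell(\xi)-g_n\|_{U_2}^2\\ &=J^a(v)+\tfrac\alpha2\|\ell(\xi)\|_{U_2}^2-\tfrac\alpha2\|g_n\|_{U_2}^2 .\end{aligned}$$

The two equality constraints of (QP) hold exactly when $z=u-\Lambda y$ and $v$ satisfies the equality constraint of $(\mathrm Q_a)$. At such points, $\|\ell\|_{U_2}^2$ vanishes together with its first derivative. This proves (i). It also shows that, at these points,

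$$M_y=J^a_y(v)+\Lambda^*p-\phi'(y_n)^*\lambda,\qquad M_u=J^a_u(v)-p,\qquad M_z=p+\lambda .$$

Thus $M_z=0$ means $\lambda=-p$, and (ii) follows from (3.2). □

### 4.2. Newton method for the optimality system of $(\mathrm P_\alpha)$

The optimality system of $(\mathrm P_\alpha)$ is $0\in F(w)+\mathcal N(w)$, where

$$F(w)=\big(\mathcal L_\alpha'(w),\ \Lambda y+z-u,\ g(\xi)\big),\qquad \mathcal N(w)=\{0\}\times N(u)\times\{0\}^3 .$$

The components of $\mathcal L_\alpha'$ are taken in the order $y,u,z$. By (H4), $F$ is of class $C^1$ from $W$ to $Y^*\times U^4$. The generalized Newton method determines $w_{n+1}$ from

$$0\in F(w_n)+F'(w_n)(w-w_n)+\mathcal N(w). \tag{4.2}$$

Because $\mathcal L_\alpha$ is affine in $(p,\lambda)$, the linearization of $\mathcal L_\alpha'$ at $w_n$ is

$$\mathcal L'_\alpha(\xi_n,p,\lambda)+\mathcal L_\alpha''(w_n)(\xi-\xi_n)=M'(w).$$

The last two components of $F$ linearize to $\Lambda y+z-u$ and $\ell(\xi)$. Hence *(4.2) and (4.1) are the same system.*

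**DEFINITION 4.2** (Robinson [10]). The system (3.1) is *strongly regular* at $\bar x$ if there are $\varepsilon>0$ and a neighbourhood $\mathcal O$ of $\bar x$ with the following property. For each $e\in B_E(0,\varepsilon)$, the inclusion $e\in G^{\bar x}(x)+T(x)$ has exactly one solution $s(e)$ in $\mathcal O$, and $s:B_E(0,\varepsilon)\to X$ is Lipschitz continuous.

Since $\bar x$ solves (3.1), we have $s(0)=\bar x$. We shall use only the following consequence of strong regularity.

**(S)** There are $\varepsilon,\kappa_0>0$ such that, for each $e\in B_E(0,\varepsilon)$, the inclusion $e\in G^{\bar x}(x)+T(x)$ has a solution with $\|x-\bar x\|_X\le\kappa_0\|e\|_E$.

**LEMMA 4.3.** *Assume (SSC) and (S). There is $\kappa>0$ such that, for all $x\in X$ and all $e\in E$,*

$$e\in G^{\bar x}(x)+T(x)\quad\Longrightarrow\quad\|x-\bar x\|_X\le\kappa\|e\|_E .$$

*Proof.* If $\|e\|_E<\varepsilon$, then $x$ is the solution provided by (S), by the uniqueness in Lemma 3.1.

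Now let $\|e\|_E\ge\varepsilon$. By (3.4) with $a=\bar x$, the point $x$ is a fixed continuous affine function of $(u,e)\in U\times E$, and $u$ belongs to the bounded set $U_{ad}$. Hence, with $c$ independent of $x$ and $e$,

$$\|x-\bar x\|_X\le c\,(1+\|e\|_E)\le c\,(1+\varepsilon^{-1})\|e\|_E .$$

Take $\kappa=\max\{\kappa_0,\ c(1+\varepsilon^{-1})\}$. □

We can now prove [2, Theorem 5.12].

**THEOREM 4.4.** *Let the assumptions of Section 2 hold, and fix $\alpha\ge0$. Let $\bar x=(\bar y,\bar u,\bar p)$ solve (3.1) and satisfy (SSC). Suppose that (3.1) is strongly regular at $\bar x$, or just that (S) holds. Put $\bar w=(\bar y,\bar u,\phi(\bar y),\bar p,-\bar p)$.*

*Then there are $r,c_q>0$ such that, for every $w_0\in B_W(\bar w,r)$, the ALSQP method and the generalized Newton method have uniquely determined iterates in $W$ and produce the same sequence $(w_n)$. This sequence converges to $\bar w$, and*

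$$\|w_{n+1}-\bar w\|_W\le c_q\,\|w_n-\bar w\|_W^2,\qquad n=0,1,2,\dots$$

*Proof.* We have $R(\bar w)=\bar x$, and the state equation gives $I\bar x=\bar w$. Since $R$ is of class $C^1$, there are $m,r>0$ such that $\|R(w)-\bar x\|_X\le m\|w-\bar w\|_W$ on $B_W(\bar w,r)$. Set $c_q=\|I\|\,\kappa Km^2$, and decrease $r$ until

$$mr\le\rho,\qquad \kappa Kmr\le\tfrac12,\qquad c_qr\le\tfrac12 .$$

Let $w_n\in B_W(\bar w,r)$. Put $a=R(w_n)$ and $d=\|a-\bar x\|_X$, so that $d<mr$. By Lemma 3.1, there is exactly one $x\in X$ with $0\in G^a(x)+T(x)$. By Lemmas 3.1 and 4.1, $Ix$ is the only solution of (4.1), equivalently of (4.2), and its first three components form the only solution of (QP). Both methods therefore have the unique next iterate $w_{n+1}=Ix$.

The point $x$ satisfies $e\in G^{\bar x}(x)+T(x)$ with

$$e=G^{\bar x}(x)-G^a(x)=\big[G(\bar x)-G(a)-G'(a)(\bar x-a)\big]+\big[G'(\bar x)-G'(a)\big](x-\bar x)\in E .$$

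Lemma 4.3 and the Lipschitz continuity of $G'$ on $B_X(\bar x,\rho_0)$ give

$$\|x-\bar x\|_X\le\kappa\|e\|_E\le\tfrac12\kappa Kd^2+\kappa Kd\,\|x-\bar x\|_X .$$

Since $\kappa Kd\le\frac12$, we obtain $\|x-\bar x\|_X\le\kappa Kd^2$. Consequently

$$\|w_{n+1}-\bar w\|_W=\|I(x-\bar x)\|_W\le c_q\|w_n-\bar w\|_W^2\le\tfrac12\|w_n-\bar w\|_W .$$

In particular $w_{n+1}\in B_W(\bar w,r)$, and the theorem follows by induction. □

**REMARK 4.5.** The argument relies on the boundedness of $U_{ad}$ in $U$ and on coercivity along all solutions of the linearized state equation. Both are hypotheses of [2, Theorem 5.12]. Second order conditions that take active constraints into account, as in [4] and [11], are outside the scope of that theorem and of this note. As in [2], the stability hypothesis must be verified in each application. For the heat equation with a Stefan–Boltzmann boundary condition, see [2, Sections 3 and 6.1].

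## References

[1] W. Alt, Discretization and mesh independence of Newton's method for generalized equations, in *Mathematical Programming with Data Perturbations*, Lecture Notes in Pure and Appl. Math. 195, Marcel Dekker, New York, 1–30.

[2] N. Arada, J.-P. Raymond and F. Tröltzsch, On an augmented Lagrangian SQP method for a class of optimal control problems in Banach spaces, *Comput. Optim. Appl.* 22 (2002), 369–398. Statement and equation numbers above follow the preprint version.

[3] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Appl. Math. Optim.* 29 (1994), 161–186.

[4] E. Casas and M. Mateos, Quadratic convergence of an SQP method for some optimization problems with applications to control theory, arXiv:2505.22750, 2025.

[5] R. Cibulka, A. L. Dontchev and A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, *J. Math. Anal. Appl.* 457 (2018), 1247–1282; arXiv:1701.02078.

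[6] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[7] Y. Feng and H. Zhang, Convergence analysis of Newton methods for nonlinear optimal control problems, arXiv:2609.30117, 2026.

[8] K. Ito and K. Kunisch, Augmented Lagrangian-SQP methods for nonlinear optimal control problems of tracking type, *SIAM J. Control Optim.* 34 (1996), 874–891.

[9] K. Ito and K. Kunisch, Augmented Lagrangian-SQP methods in Hilbert spaces and application to control in the coefficients problems, *SIAM J. Optim.* 6 (1996), 96–125.

[10] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5 (1980), 43–62.

[11] F. Tröltzsch, On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations, *SIAM J. Control Optim.* 38 (1999), 294–312.
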